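# THE PRICE OF SMOOTHNESS FOR DYNAMICAL SOLVERS OF NONLINEAR PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

An explicit dynamical solver is a formula that converts the first-order data of a nonlinear program into a velocity. We determine how fast such a solver can be if the formula has Hölder smoothness $\alpha>0$ in the data, vanishes at Karush-Kuhn-Tucker (KKT) points, and preserves feasibility without increasing the cost. Consider minimizers with growth of order $q$, where $q=1$, $q=2$, or $q>2$ and the problem is convex. For $q\alpha>1$, the best worst-case rate from nearby feasible points is exactly $t^{-1/(q\alpha-1)}$. The lower bound holds on a family of convex problems with at most two variables, $\lceil\alpha\rceil+1$ constraints and linearly independent active gradients. The rate is attained by a globally convergent solver, under the Mangasarian-Fromovitz condition, if the quadratic penalty is proper and has no infeasible critical points. Under the same assumptions, we characterize the minimizers that a locally Lipschitz formula can stabilize exponentially, and we show that one formula stabilizes all of them exponentially.

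## 1. Introduction

Karafyllis and Krstic [6] gave an explicit vector field for solving Nonlinear Programming (NLP) problems. Under the linear independence constraint qualification (LICQ) and certain global assumptions, their system behaves as follows.

Property 1: Its equilibria coincide with the KKT points.

Property 2: All solutions approach the set of KKT points, and strict local minimizers that are isolated KKT points are asymptotically stable.

Property 3: Solutions that start feasible stay feasible, and the cost does not increase along them.

Their formula is locally Lipschitz in the state and also in the *data* of the problem. They prove no general convergence rate. We ask how much faster, or smoother, any such formula could be.

Without constraints there is no conflict between the two goals. The gradient flow is linear in the data and converges exponentially under quadratic growth. With inequality constraints, we obtain the following optimal worst-case rates for the distance to a minimizer with quadratic growth.

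| Formula | Best rate |
|---|---|
| Hölder with exponent $1/2$ | exponential convergence is attainable |
| Lipschitz | $t^{-1}$ |
| Lipschitz first derivatives | $t^{-1/3}$ |
| Smoothness $\alpha>1/2$ | $t^{-1/(2\alpha-1)}$ |

The closest earlier results concern particular designs. The safe gradient flow [2] is defined by a quadratic program, and its exponential stability is proved under LICQ, strict complementarity and second-order sufficiency. Under the weaker Mangasarian-Fromovitz constraint qualification (MFCQ), solutions of quadratic programs can fail to be Lipschitz in the data [7,9], which motivated the reformulations in [1]. The steepest common descent direction of several functions is only $1/2$-Hölder [11]. The flow in [12] works under MFCQ, with a continuous field and an ergodic rate for a stationarity measure.

In discrete time, Anitescu [3] proved linear convergence of a sequential quadratic programming method under MFCQ and quadratic growth. The barrier found here is therefore a property of smooth formulas rather than of the problems. Its source is the classical fact that degenerate minimizers can move by the square root of a perturbation [4]. The continuous-time lower bounds of [8] concern the condition number of unconstrained problems. We know of no earlier sharp relation between smoothness and speed.

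The paper makes three contributions:

1) A lower bound for all formulas of smoothness $\alpha$ that vanish at KKT points and have Property 3.
2) For each $\alpha$, a formula with Properties 1-3 that attains the bound. It needs MFCQ instead of LICQ, together with assumptions (A1) and (A3) below.
3) Under the same assumptions, an exact criterion for exponential stabilization by Lipschitz formulas, and a proof that continuously differentiable formulas require LICQ and strict complementarity.

The construction borrows the penalty function, the matrix $H$ and the two-function Lyapunov argument from [6]. It also uses nearly active constraints, as in Zoutendijk's methods [13], and a variant of the analytic center [10]. Unlike the formula in [6], ours is not in closed form. With $k$ inequalities, it involves at most $k+1$ smooth strictly convex minimizations.

Section 2 fixes the setting and Section 3 proves the lower bound. Sections 4 and 5 construct the solver and establish its rate. Section 6 treats exponential stability, and Sections 7 and 8 give examples and closing remarks. The lemmas are proved in the Appendix.

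*Notation.*

* Gradients are rows, a prime denotes transposition, and $y^+$ is the componentwise positive part.
* The letters $c,C$ denote positive constants that may change from line to line.
* We write $\alpha=\ell+\beta$, with $\ell\ge0$ an integer and $0<\beta\le1$. A map is of class $\mathcal H^\alpha$ if it is $C^\ell$ and its derivatives of order $\ell$ are locally $\beta$-Hölder. Thus $\mathcal H^1$ means locally Lipschitz.
* An equilibrium $x^*$ is exponentially stable if $|x(t)-x^*|\le Ce^{-ct}|x(0)-x^*|$ for all $x(0)\in\mathbb R^n$ near $x^*$.

## 2. Problem Description

Let $\theta:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^k$ be $C^2$. We study

$$\min\{\theta(x):x\in S\},\qquad S=\{x:h(x)=0,\ g(x)\le0\}.\tag{2.1}$$

Let $A,B$ be the Jacobians of $h,g$, let $B_j$ be the rows of $B$, and put $B_0=\nabla\theta$. Define

$$\mathcal L(x,y)=\theta+\lambda'h+\mu'g,\quad y=(\lambda,\mu),\qquad V=\tfrac12|h|^2+\tfrac12|g^+|^2.$$

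The positive results use three assumptions.

**(A1)** *$S$ is non-empty and the sublevel sets of $V$ are compact.*

**(A2)** *MFCQ holds on $S$. That is, if $x\in S$, $\mu\ge0$, $\mu'g(x)=0$ and $A'(x)\lambda+B'(x)\mu=0$, then $(\lambda,\mu)=0$.*

**(A3)** *$\nabla V$ vanishes only on $S$.*

Assumption (A3) is taken from [6]. Assumption (A1) is a simple sufficient condition for the two boundedness hypotheses made there.

The *data* at $x$ are $J(x)=(B_0,h,g,A,B)(x)$. A *formula* is a continuous map $\Psi$ from the Euclidean space of all such tuples to $\mathbb R^n$. It generates the system

$$\dot x=f(x):=\Psi(J(x)).\tag{2.2}$$

Solutions are unique for $\Psi\in\mathcal H^\alpha$ with $\alpha\ge1$. For $\alpha<1$, our statements apply to every solution.

A tuple $J$ is a *KKT tuple* if $h=0$, $g\le0$ and $B_0+\lambda'A+\mu'B=0$ for some $\lambda$ and some $\mu\ge0$ with $\mu'g=0$. A formula is *consistent* if it vanishes at every KKT tuple that satisfies LICQ. The formula of [6], with constant gains, is consistent and of class $\mathcal H^1$.

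**Fact 1:** *A consistent formula vanishes at every KKT tuple for which $A$ has full row rank.*

Indeed, choose a multiplier for which $\mu$ has minimal support. The rows of $A$ and the $B_j$ with $\mu_j>0$ are independent, since a dependence could be used to shrink the support. Slightly lowering the other $g_j$ gives KKT tuples with LICQ, and continuity proves the claim.

Finally, $x^*\in S$ has *growth of order $q$* if $\theta(x)-\theta(x^*)\ge c|x-x^*|^q$ for all $x\in S$ near $x^*$.

## 3. A Lower Bound

For $q\ge2$ and $b\in\mathbb R^N$, consider the convex problem

$$P(b):\qquad\min x_2\quad\text{s.t.}\quad|x_1|^q+x_2^2-x_2\le0,\qquad b_j-x_2\le0\quad(j=1,\dots,N).$$

Let $K$ be the compact set defined by the first constraint. For $q=1$, we define $P(b)$ by deleting the variable $x_1$, so that $K=[0,1]$.

If $b\le0$, the feasible set is $K$ and the minimizer is $0$. It has growth of order $q$, because $|x|\le2x_2^{1/q}$ on $K$.

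Assumptions (A1), (A3) and LICQ hold in each of the following two cases:

* All $b_j$ are negative. The last $N$ constraints are then never active.
* The number $\max_jb_j$ lies in $(0,1)$ and is attained only once. At most two constraints are then active at any point. If two are, then $x_1\ne0$ and their gradients are independent.

In both cases $P(b)$ belongs to the class treated in [6].

**Theorem 3.1 (Lower bound):** *Let $\alpha>0$, $N\ge\alpha$, and $q=1$ or $q\ge2$. Let $f(x,b)$ be continuous on $K\times(-1,1)^N$ and of class $\mathcal H^\alpha$ in $b$, with one Hölder constant valid for all $x$ and $b$. Suppose that $f(x,b)=0$ whenever $P(b)$ satisfies LICQ and $x$ minimizes $P(b)$. Then there is $L>0$ such that*

$$|f(x,b)|\le L(x_2+\delta)^\alpha\quad\text{for }x\in K,\ 0\le\delta<1,\ b\in[-\delta,0]^N.\tag{3.1}$$

*Moreover, for $0<\varepsilon<1/4$ there is $x^\varepsilon\in K$ with $|x^\varepsilon|\le4\varepsilon$ and the following property. If $b\in[-\varepsilon^q,0]^N$, then every solution of $\dot x=f(x,b)$, $x(0)=x^\varepsilon$, that stays in $K$ with non-increasing cost satisfies*

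$$|x(t)|\ge\varepsilon\quad\text{and}\quad\theta(x(t))\ge\varepsilon^q\qquad\text{for }0\le t\le c\,\varepsilon^{1-q\alpha}.\tag{3.2}$$

*The constant $c$ is independent of $\varepsilon$ and $b$.*

**Proof:** Fix $x\in K$ with $0<x_2<1$ and put $b^*=(x_2,\dots,x_2)'$. For each $j$, the map $f(x,\cdot)$ vanishes on

$$\Gamma_j=\{b:\ b_j=x_2,\ -1<b_i<x_2\text{ for }i\ne j\},$$

because for these $b$ the problem satisfies LICQ and $x$ is a minimizer.

Since $\ell<N$, every partial derivative in $b$ of order at most $\ell$ omits some variable $b_j$. It therefore vanishes on $\Gamma_j$, and by continuity at $b^*$. Taylor's theorem gives $|f(x,b)|\le C|b-b^*|^\alpha$. This proves (3.1), the cases $x_2\in\{0,1\}$ following by continuity.

For $q\ge2$, let $x^\varepsilon$ be the lowest point of $K$ with $x_1=2\varepsilon$. Its height satisfies $x_2(1-x_2)=(2\varepsilon)^q$ and $x_2<1/2$, so $x_2\le2(2\varepsilon)^q$. The height does not increase along the solution. Hence (3.1) bounds the speed by $C\varepsilon^{q\alpha}$, and $x_1(t)\ge\varepsilon$ for $t\le c\varepsilon^{1-q\alpha}$. Since $x_2\ge|x_1|^q$ on $K$, (3.2) follows.

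For $q=1$, start at $x_2=2\varepsilon$ and use the same speed bound. ◁

**Remark 3.2:** (a) The hypotheses on $f$ hold for every consistent $\mathcal H^\alpha$ formula. Only the dependence on the right-hand sides $b$ is used, so the theorem also covers designs that use Hessians, the state, or global information.

(b) A singular change of time scale does not evade the bound, since the rescaled field is subject to the theorem with its own smoothness.

(c) The initial point depends on $\varepsilon$. The theorem limits estimates that are uniform over nearby feasible initial points. Individual solutions may be faster.

## 4. Feedback Construction

We first need a common descent direction whose derivatives can be controlled. For row vectors $v=(v_1,\dots,v_p)$, let $\rho$ be the distance from $0$ to their convex hull. If $\rho>0$, define

$$z=\arg\min\Big\{\tfrac12|\zeta|^2-\sum_i\log(-v_i\zeta)\ :\ v_i\zeta<0\text{ for all }i\Big\},\tag{4.1}$$

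and put $s_i=-v_iz$ and $r=(\sum_i1/s_i)^{-1}$.

**Lemma 4.1:** *The map $z$ is well defined and $C^\infty$ on $\{\rho>0\}$, and $z$ lies in the span of the $v_i'$. Moreover,*

$$|z|=\sqrt p,\qquad\rho/\sqrt p\le r\le\sqrt p\,\rho.$$

*Every derivative $\partial^j$ of order $j$ in $v$ satisfies $|\partial^jz|\le Cr^{-j}$ and $|\partial^j(1/s_i)|\le Cr^{-j-1}$, where $C$ depends only on $n,p,j$.*

Let $\chi=\det(AA')$ and, following [6], let

$$H=\chi I_n-A'\operatorname{adj}(AA')A.$$

For $m=0$, take $\chi=1$ and $H=I_n$. If $\chi>0$, then $H/\chi$ is the orthogonal projection onto $\ker A$. If $\chi=0$, then $H=0$, because $H$ is symmetric and $H^2=\chi H$.

Set $g_0=0$. From now on, $I$ denotes a subset of $\{0,\dots,k\}$ that contains $0$. Applying (4.1) to the vectors $v_i=B_iH$, $i\in I$, defines $\rho_I$, $z_I$ and $s_{I,i}$. If $\rho_I>0$ and $g_i>g_j$ for all $i\in I$, $j\notin I$, let

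$$w_I=\Big(\sum_{i\in I}\frac1{s_{I,i}}+\sum_{i\in I,\ j\notin I}\frac1{g_i-g_j}\Big)^{-1}.\tag{4.2}$$

Otherwise let $w_I=0$. Define

$$F=\sum_{I:\,w_I>0}w_I^\alpha z_I,\qquad E=-B_0F.\tag{4.3}$$

The sets in this sum are nested, so there are at most $k+1$ of them.

**Lemma 4.2:**

(a) *$F$ is of class $\mathcal H^\alpha$ on the whole data space.*

(b) *If $w_I>0$, then $Az_I=0$, $B_iz_I=-s_{I,i}/\chi\le-w_I/\chi$ for $i\in I$, and $w_I\le-g_j$ for $j\notin I$. Consequently $AF=0$, $E\ge0$, and $B_jF\le0$ whenever $g_j\ge0$. Also, $F=0$ at KKT tuples.*

(c) *For every tuple and every $\tau>0$, there is a set $I$, containing all $j$ with $g_j\ge0$, such that $g_j\ge-\tau$ on $I$ and*

$$w_I\ge c\min(\tau,\rho_I),\qquad\chi E\ge c\,\rho_I\min(\tau,\rho_I)^\alpha.\tag{4.4}$$

*Here $c$ depends only on $k$ and $\alpha$.*

Next we add a term that restores feasibility. Let $G=A'h+B'g^+$, which is $(\nabla V)'$. For $\alpha\le1$, take $R=-G$. For $\alpha>1$, take

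$$R=-\int_0^1\phi(\varepsilon)\,\phi\big(|G_\varepsilon|^2-k\varepsilon^2\|B\|^2\big)\,G_\varepsilon\,d\varepsilon.$$

Here $\phi(a)=e^{-1/a}$ for $a>0$ and $\phi(a)=0$ otherwise, and $\|B\|$ is the Frobenius norm. The vector $G_\varepsilon$ is obtained from $G$ by replacing each $g_j^+$ with $(g_j+\sqrt{g_j^2+\varepsilon^2})/2$.

The integral is $C^\infty$ in the data, because $\phi(\varepsilon)$ absorbs all negative powers of $\varepsilon$. We have $|G_\varepsilon-G|\le\sqrt k\,\varepsilon\|B\|/2$. Wherever the integrand is non-zero, this gives $|G_\varepsilon-G|\le|G_\varepsilon|/2$, and so $G'G_\varepsilon\ge|G||G_\varepsilon|/3>0$. If $G\neq0$, the integrand is non-zero for small $\varepsilon$. Thus, for every $\alpha$,

$$R=0\iff G=0,\qquad G'R\le-\tfrac13|G||R|.\tag{4.5}$$

Our formula is

$$\Psi_\alpha=F+R.\tag{4.6}$$

It is consistent, is of class $\mathcal H^\alpha$, and does not depend on $q$. MFCQ enters its analysis through the next lemma.

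**Lemma 4.3:** *Assume (A1) and (A2). There are $\kappa,C>0$ such that the following hold whenever $V(x)\le\kappa$ and $g_j(x)\ge-\kappa$ on $I$.*

(a) *$|A'\lambda+B'\mu|\ge\kappa|(\lambda,\mu)|$ for all $\lambda$ and all $\mu\ge0$ supported in $I$. In particular, $1/C\le\chi\le C$ and $|G|\ge\kappa\sqrt{2V}$.*

(b) *If also $\rho_I(x)\le\kappa$, then there is $y=(\lambda,\mu)$, with $\mu\ge0$ supported in $I$, such that $|y|\le C$ and $|\nabla_x\mathcal L(x,y)|\le C\rho_I(x)$.*

**Theorem 4.4:** *Assume (A1)-(A3) and let $\alpha>0$. All solutions of (2.2) with $\Psi=\Psi_\alpha$ exist for $t\ge0$ and are bounded, and Properties 1-3 hold.*

**Proof:** Lemma 4.2(b) and (4.5) give $\dot V\le-|G||R|/3$. By (A3), this is negative outside $S$. Hence $S$ is positively invariant and contains all equilibria. By (A1), solutions are bounded and $V\to0$. On $S$ we have $f=F$ and $\dot\theta=-E\le0$, which completes Property 3.

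KKT points are equilibria by Lemma 4.2(b). Suppose that $x\in S$ is not a KKT point, and let $I$ consist of $0$ and the active indices. Lemma 4.3(b) shows that $\rho_I>0$. Thus $w_I>0$ and $E>0$. This proves Property 1.

Put $\nu=\sqrt V$. Once $V\le\kappa$, Lemma 4.3(a) gives, for a sufficiently large constant $\Lambda$,

$$\dot\nu\le-c|R|,\qquad\dot\theta\le-E+C|R|,\qquad\frac d{dt}(\theta+\Lambda\nu)\le-E.\tag{4.7}$$

The only possible exception is the instant at which the solution enters $S$. So $E$ is integrable along the solution. It is also uniformly continuous in time, and therefore tends to zero. Every limit point is feasible with $E=0$, and is thus a KKT point.

Near a strict local minimizer $x^*$, the function $(\theta-\theta(x^*))^++\Lambda\nu$ is positive definite. It is non-increasing by (4.7), so $x^*$ is stable. If $x^*$ is an isolated KKT point, the preceding paragraph gives attractivity. ◁

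## 5. The Optimal Rate of a Dynamical NLP Solver

Write $d=x-x^*$ and $\Delta=\theta(x)-\theta(x^*)$. We call (2.1) convex if $\theta$ and the $g_j$ are convex and $h$ is affine. For $q=2$, the next lemma is close in spirit to the estimates of [3].

**Lemma 5.1:** *Assume (A1) and (A2). Let $x^*$ have growth of order $q\ge1$, and suppose that $q\le2$ or that (2.1) is convex. There is $c_0>0$ such that, for all $x\in S\setminus\{x^*\}$ near $x^*$ and all $I$,*

$$g_j(x)\ge-c_0\Delta\ \text{ for all }j\in I\quad\Longrightarrow\quad\rho_I(x)\ge c_0\Delta/|d|.$$

**Theorem 5.2 (Upper bound):** *Assume (A3) and the hypotheses of Lemma 5.1, and let $\Psi=\Psi_\alpha$. The following hold uniformly over feasible initial points near $x^*$.*

i) *If $q\alpha>1$, then $|d(t)|\le Ct^{-1/(q\alpha-1)}$ and $\Delta(t)\le Ct^{-q/(q\alpha-1)}$.*

ii) *If $q\alpha=1$, then $\Delta(t)\le e^{-ct}\Delta(0)$.*

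iii) *If $q\alpha<1$, then $x^*$ is reached in finite time.*

**Proof:** By growth and Property 3, these solutions stay where Lemma 5.1 applies and $|d|\le1$. Use Lemma 4.2(c) with $\tau=c_0\Delta$. Lemma 5.1 gives $\rho_I\ge c_0\Delta/|d|\ge\tau$. Therefore

$$\dot\Delta=-E\le-c\,\Delta^{1+\alpha}/|d|\le-c\,\Delta^{1+\alpha-1/q}.\tag{5.1}$$

Integrate, and use $|d|\le C\Delta^{1/q}$. ◁

The two bounds match on the family of Section 3. Fix a small $\eta>0$. For a given formula, let $e(t)$ be the supremum of $|x(t)|$ over the problems $P(b)$ with $b\in(-1,0)^N$ and over solutions starting in $K\cap\{\theta\le\eta\}$.

**Corollary 5.3 (Exact rate):** *Let $q=1$ or $q\ge2$, and let $q\alpha>1$ and $N\ge\alpha$. Every consistent $\mathcal H^\alpha$ formula with Property 3 on these problems satisfies*

$$e(t)\ge c\,t^{-1/(q\alpha-1)}$$

*for large $t$. The formula $\Psi_\alpha$ satisfies $e(t)\le Ct^{-1/(q\alpha-1)}$. Both statements also hold when the family is replaced by the single problem $P(0)$.*

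**Proof:** For the lower bound, choose $\varepsilon$ in (3.2) with $c\varepsilon^{1-q\alpha}=t$. Take $b_j=-\varepsilon^q$ for all $j$, or $b=0$ in the case of $P(0)$.

For the upper bound, $P(0)$ satisfies (A1)-(A3), being convex and strictly feasible with a proper penalty. Lowering $b$ lowers $g$ and leaves $S$, $\Delta$ and every $\rho_I$ unchanged. Hence Lemma 5.1 and (5.1) hold with the same constants for all $b\le0$. ◁

## 6. Special Cases

We now turn from worst-case rates to individual minimizers. The obstructions in this section do not assume Property 3.

**1st Case: Locally Lipschitz formulas.**

For $u=(a,\bar b,b)$, consider the perturbed problem

$$\min\{\theta(x)-a'x:\ h(x)=\bar b,\ g(x)\le b\}.\tag{6.1}$$

**Theorem 6.1:** *Assume (A1)-(A3) and let $x^*$ be a local minimizer. The following are equivalent.*

(a) *There is $C$ such that, for small $u$, every KKT point $x$ of (6.1) near $x^*$ satisfies $|x-x^*|\le C|u|$.*

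(b) *$x^*$ is exponentially stable for $\Psi_1$.*

(c) *$x^*$ is exponentially stable for some consistent formula of class $\mathcal H^1$.*

Condition (a) is the upper Lipschitz property of sensitivity analysis; see [5] for its relation to critical multipliers. By Robinson [9], it holds under MFCQ if, for every multiplier, the Hessian of $\mathcal L$ is positive on all non-zero critical directions. Neither LICQ nor strict complementarity is required.

**Proof:** Clearly (b) implies (c).

Assume (c). Choose $T$ such that solutions near $x^*$ halve their distance to $x^*$ in time $T$. Gronwall's inequality gives $|x(T)-x(0)|\le C|f(x(0))|$. Hence

$$|f(x)|\ge c|x-x^*|\quad\text{near }x^*.\tag{6.2}$$

At a nearby KKT point of (6.1), the perturbed data differ from $J(x)$ by $|u|$. The formula vanishes at the perturbed data by Fact 1. Thus $|f(x)|\le C|u|$, and (a) follows.

Assume (a). Taking $u=0$ shows that $x^*$ is an isolated KKT point. It is a strict minimizer, since a nearby feasible point of equal cost would be another local minimizer, hence a KKT point. By Theorem 4.4, we may restrict attention to solutions that stay close to $x^*$ and converge to it. Along them, $\nu\le C|d|$ and $c\nu\le|R|\le C\nu$.

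*Step 1: With $w=\max_Iw_I$, we have $|d|\le C(w+\nu)$.*

Apply Lemma 4.2(c) with $\tau=\varepsilon|d|$, where $\varepsilon$ is a small fixed number. If $\rho_I\ge\tau$, then $w\ge c\varepsilon|d|$.

Otherwise, take $y$ from Lemma 4.3(b). Set $a'=\nabla_x\mathcal L(x,y)$ and $\bar b=h(x)$. Set $b_j=g_j(x)$ on $I$ and $b_j=0$ elsewhere. Then $x$ is a KKT point of (6.1) with $|u|\le C(\tau+\nu)$. Condition (a) gives $|d|\le C(\varepsilon|d|+\nu)$, and so $|d|\le C\nu$.

*Step 2: A differential inequality.*

By (A2), the multipliers at $x^*$ form a non-empty compact polytope. Let $Y$ be its set of vertices, and define

$$Z(x)=\max_{y\in Y}\mathcal L(x,y)-\theta(x^*),\qquad W(x)=\min_{y\in Y}\mu'(-g(x))^+.$$

Then $|Z|\le C|d|^2$, $W\le C|d|$, and $|\nabla_x\mathcal L(x,y)|\le C|d|$ for $y\in Y$.

Let $y$ attain the maximum in $Z$. Since $\mathcal L=\theta-\mu'(-g)^++O(\nu)$ for each vertex, this $y$ satisfies $\mu'(-g)^+\le W+C\nu$. Consider a set $I$ with $w_I>0$.

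* If $I$ contains the support of $\mu$, then Lemma 4.2(b) gives $\nabla_x\mathcal L\,z_I\le-cw_I$.
* Otherwise $\mu_j>0$ for some $j\notin I$. Since $Y$ is finite, $w_I\le-g_j\le C(W+\nu)$.

In both cases,

$$w_I\nabla_x\mathcal L\,z_I\le-cw_I^2+C|d|(W+\nu).$$

Sum over $I$, add $\nabla_x\mathcal L\,R\le C|d|\nu$, and use Step 1. For almost all $t$, we obtain

$$\dot Z\le-c|d|^2+C|d|(W+\nu).\tag{6.3}$$

*Step 3: We have $W\le CE$.*

Suppose that $W>0$. Apply Lemma 4.2(c) with $\tau=\varepsilon W$, where $\varepsilon\sum_j\mu_j<1$ for every vertex. Near $x^*$, the resulting set $I$ contains only $0$ and indices active at $x^*$.

No vertex has $\mu$ supported in $I$, since this would give $W\le\tau\sum_j\mu_j<W$. The multipliers supported in $I$ form a face of the polytope, so there are none. Lemma 4.3(b) now gives $\rho_I(x^*)>0$. There are finitely many sets $I$, so $\rho_I(x)\ge c$ near $x^*$. The claim follows from (4.4).

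*Step 4: Exponential decay.*

Step 3 and (4.7) give $\int_0^\infty(W+\nu)\,dt\le C|d(0)|$. Put $M=\sup_t|d(t)|$ and $X=\int_0^\infty|d|^2dt$. Integrating (6.3) gives $X\le CM|d(0)|$. Since $|f|\le C|d|$,

$$M^2\le|d(0)|^2+CX\le CM|d(0)|.$$

Thus $M\le C|d(0)|$ and $X\le C|d(0)|^2$. Applying the first bound from each starting time in $[0,T]$ gives

$$T|d(T)|^2\le CX\le C|d(0)|^2.$$

The distance to $x^*$ is therefore halved in a fixed time, with bounded overshoot. This is (b). ◁

**2nd Case: Continuously differentiable formulas.**

**Theorem 6.2:** *Assume (A2). Suppose that a local minimizer $x^*$ is exponentially stable for a consistent $C^1$ formula, for instance one of class $\mathcal H^\alpha$ with $\alpha>1$. Then LICQ holds at $x^*$, and the multiplier of every active inequality is positive.*

**Proof:** Inequality (6.2) holds, so the Jacobian of $f$ at $x^*$ is invertible. By Fact 1, $x^*$ is an isolated KKT point, and hence a strict minimizer.

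Suppose that $g_j(x^*)=0$ and that some multiplier has $\mu_j=0$. Replace this constraint by $g_j\le\sigma$. By the implicit function theorem, the equilibria near $x^*$ form a $C^1$ curve $x(\sigma)$. For $\sigma\ge0$, the point $x^*$ is still a KKT point, so $x(\sigma)=x^*$. Hence $x(\sigma)-x^*=o(|\sigma|)$ on both sides of $0$.

As $\sigma\uparrow0$, MFCQ provides feasible points of the tightened problem that tend to $x^*$. Since $x^*$ is strict, the minimizers of that problem in a small fixed ball also tend to $x^*$. They are KKT points, because MFCQ persists, so they equal $x(\sigma)$. This gives $g_j(x(\sigma))\le\sigma$, which contradicts $g_j(x(\sigma))=o(|\sigma|)$.

Every multiplier is therefore positive on all active indices. Applying this to a multiplier of minimal support, as in the proof of Fact 1, gives LICQ. ◁

## 7. Examples

**Example 7.1:** For $q=2$ and $N=1$, the problem $P(0)$ asks for the lowest point of a disc resting on a floor. By Corollary 5.3, the best uniform rate of a consistent Lipschitz formula with Property 3 is $1/t$.

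Raising the floor to a small height $b$ produces minimizers at distance $\sqrt b$ from the origin, so condition (a) of Theorem 6.1 fails. Thus no consistent Lipschitz formula is exponentially stable here, even without Property 3. If the redundant floor is deleted, $\Psi_1$ is exponentially stable. ◁

**Example 7.2:** Smoothness also has a price when no constraint is redundant. Let $\alpha>1$ and $N\ge2\ell+2$. Consider the linear program

$$\min x_3\quad\text{s.t.}\quad x_1\cos\frac{2\pi j}N+x_2\sin\frac{2\pi j}N\le x_3\quad(j=1,\dots,N),\qquad x_3\le1.$$

Its feasible set is a pyramid, and the apex $0$ has growth of order $1$.

If at most $\ell$ constraints are relaxed, the remaining horizontal normals leave no angular gap larger than $\pi$. The apex therefore stays a KKT point. By Fact 1, all $g$-derivatives of order at most $\ell$ of a consistent $\mathcal H^\alpha$ formula vanish at $J(0)$. Only $g$ depends on $x$, so $|f(x)|\le C|x|^\alpha$ near $0$.

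Consequently *every* non-zero solution that converges to $0$, feasible or not, satisfies $|x(t)|\ge ct^{-1/(\alpha-1)}$ for large $t$. By Theorem 5.2, $\Psi_\alpha$ attains this order on feasible solutions. In particular, $C^\infty$ formulas have no polynomial rate that is valid for all linear programs in three variables. ◁

**Example 7.3:** Minimize $x^2/2$ subject to $x^2-x\le0$. LICQ holds, and the multiplier at the minimizer $0$ is zero. For $0\le x<1/2$, formulas (6.1)-(6.3) of [6] with unit gains give

$$\dot x=-x^2(1-x)\big((2x-1)^2+x-x^2\big),$$

so positive solutions decay like $1/t$. On the same interval, $\Psi_1$ gives $\dot x=-x(1-x)/(2-x)$, which converges exponentially. By Theorem 6.2, no consistent $C^1$ formula is exponentially stable for this problem. ◁

## 8. Concluding Remarks

Under (A1) and (A3), the solver of [6] can be improved in three ways. LICQ can be weakened to MFCQ. The formula can be given any finite smoothness. Its Lipschitz version can be made exponentially stable at every minimizer where any consistent Lipschitz formula is. Corollary 5.3 and Section 6 show how the demands of smoothness and speed limit each other.

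The lower bounds concern regularity in the data. They do not restrict designs that are Lipschitz in the state for each fixed problem but irregular from one problem to another. For $q\ge2$, the polynomial lower bound also uses Property 3. We have not determined the optimal rate of solvers that are allowed to increase the cost.

## Appendix

**Proof of Lemma 4.1:** The domain in (4.1) is non-empty by separation. The objective has a positive definite Hessian and tends to infinity at the boundary and at infinity. So $z$ exists, is unique, and is smooth by the implicit function theorem.

Stationarity reads $z=-\sum_iv_i'/s_i$. Multiplying by $z'$ gives $|z|^2=p$. The vector $-rz'$ is a convex combination of the $v_i$, so $\rho\le r\sqrt p$. If $\bar v$ is the convex combination of least norm, then $r\le\min_is_i\le-\bar vz\le\rho\sqrt p$.

For the derivatives, fix $v$ and the corresponding $z$ and $s_i$. Put

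$$T=\Big(I_n+\sum_iv_i'v_i/s_i^2\Big)^{-1/2},\qquad a_i=v_iT/s_i.$$

Then $T^2+\sum_ia_i'a_i=I_n$, so $T$ and the $a_i$ have norm at most $1$. Write the perturbed vectors as $v_i+s_ie_i$ and the unknown as $z+T\xi$. Up to a constant, the objective becomes

$$\tfrac12|z+T\xi|^2-\sum_i\log\big(1-a_i\xi-e_i(z+T\xi)\big).$$

At $(\xi,e)=(0,0)$, its $\xi$-gradient is zero and its $\xi$-Hessian is $I_n$. Each of its derivatives there is a polynomial in the bounded quantities $z,T,a_i$. Repeated implicit differentiation therefore bounds each derivative of the minimizer $\xi(e)$ at $e=0$, independently of $v$.

The same follows for $z+T\xi(e)$. It also follows for the reciprocal of the argument of the $i$-th logarithm, which is $s_i$ divided by the perturbed value of $s_i$. Converting an $e$-derivative to a $v$-derivative costs a factor of at most $\max_i1/s_i\le1/r$. This gives the stated bounds. ◁

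**Proof of Lemma 4.2:** (a) The map $J\mapsto(v,g)$ is polynomial. It suffices to study one term $\varphi=w^\alpha z$ as a function of $(v,g)$.

Let $O$ be the open set on which (4.2) applies. On $O$, the weight $w$ is at most $r$ and at most each gap $g_i-g_j$. Lemma 4.1 thus gives $|\partial^j(1/w)|\le Cw^{-j-1}$ and $|\partial^jz|\le Cw^{-j}$. By the chain and product rules,

$$|\partial w|\le C,\qquad|\partial^j\varphi|\le Cw^{\alpha-j}\quad\text{on }O.\tag{A.1}$$

Since $r\le\sqrt p\,\rho$, the weight tends to zero at the boundary of $O$. Its extension by zero is therefore Lipschitz, with some constant $L$.

For $j\le\ell$, the extension of $\partial^j\varphi$ by zero is continuous by (A.1). For $j<\ell$, it has derivative zero outside $O$, because $\alpha-j>1$. Hence $\varphi$ is $C^\ell$.

Take two points at distance $\delta$, and let $\bar w$ be the larger of their weights. If $\bar w\le2L\delta$, then (A.1) bounds $\partial^\ell\varphi$ by $C\delta^\beta$ at both points. Otherwise $w\ge\bar w/2$ on the segment joining them, and the two values of $\partial^\ell\varphi$ differ by at most $C\bar w^{\beta-1}\delta\le C\delta^\beta$.

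(b) If $w_I>0$, then $H\neq0$, so $\chi>0$. The vector $z_I$ lies in the range of $H$, which is $\ker A$. Thus $Hz_I=\chi z_I$, and $B_iz_I=-s_{I,i}/\chi$ for $i\in I$. Definition (4.2) gives $w_I\le s_{I,i}$, and $w_I\le g_0-g_j=-g_j$ for $j\notin I$. The statements about $AF$, $E$ and $B_jF$ follow.

At a KKT tuple, such a set $I$ would contain all active indices. Then $0=(B_0+\lambda'A+\mu'B)z_I<0$, which is impossible. So $F=0$.

(c) The interval $(0,\tau)$ has an open subinterval of length $\tau/(k+1)$ that contains none of the numbers $-g_j$. Let $a\ge0$ be its left endpoint, and put $I=\{j:-g_j\le a\}$. All gaps in (4.2) are then at least $\tau/(k+1)$. If $\rho_I>0$, Lemma 4.1 gives $s_{I,i}\ge\rho_I/\sqrt{k+1}$, and (4.4) follows because $\chi E\ge w_I^\alpha s_{I,0}$. If $\rho_I=0$, then (4.4) is trivial. ◁

**Proof of Lemma 4.3:** If the first inequality in (a) failed for every $\kappa$, compactness would give a point of $S$ and a unit vector $(\lambda,\mu)$ that violate (A2). Taking $\mu=0$ bounds $\chi$ from below, and compactness bounds it from above. Taking $I=\{j:g_j\ge0\}$ and $(\lambda,\mu)=(h,g^+)$ gives the bound on $G$.

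For (b), the definition of $\rho_I$ provides convex weights $\gamma_i$, $i\in I$, and a vector $\tilde\lambda$ with

$$\Big|\sum_{i\in I}\gamma_iB_i+\tilde\lambda'A\Big|=\rho_I/\chi.$$

Part (a) gives $|\tilde\lambda|+1-\gamma_0\le C(\rho_I+\gamma_0)$. Hence $\gamma_0\ge c$ when $\rho_I$ is small. Divide by $\gamma_0$, and decrease $\kappa$ if necessary. ◁

**Proof of Lemma 5.1:** Suppose that the lemma fails. Then there are a fixed set $I$ and feasible points $x_l\to x^*$, $x_l\neq x^*$, such that

$$g_j(x_l)=o(\Delta_l)\quad(j\in I),\qquad\rho_I(x_l)=o(\Delta_l/|d_l|).$$

In particular $g_j(x^*)=0$ on $I$. The ratio $\Delta_l/|d_l|$ is bounded, so Lemma 4.3(b) applies. It gives bounded multipliers $y_l$, with $\mu_l\ge0$ supported in $I$, such that

$$\nabla_x\mathcal L(x_l,y_l)=o(\Delta_l/|d_l|).$$

Along a subsequence, $y_l\to y^*$ and $\nabla_x\mathcal L(x^*,y^*)=0$. Moreover,

$$\mathcal L(x_l,y_l)-\mathcal L(x^*,y_l)=\Delta_l+\mu_l'g(x_l)=(1+o(1))\Delta_l.\tag{A.2}$$

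In the convex case, the left side is at most $\nabla_x\mathcal L(x_l,y_l)d_l=o(\Delta_l)$. This is a contradiction.

If $q\le2$, then $|d_l|^2=O(\Delta_l)$. Since the problem is $C^2$ and $y_l$ is bounded, the left side of (A.2) equals

$$\tfrac12\big(\nabla_x\mathcal L(x_l,y_l)+\nabla_x\mathcal L(x^*,y_l)\big)d_l+o(|d_l|^2).$$

The first gradient contributes $o(\Delta_l)$. For the second,

$$\nabla_x\mathcal L(x^*,y_l)d_l=(\lambda_l-\lambda^*)'A(x^*)d_l+(\mu_l-\mu^*)'B(x^*)d_l.$$

Here $A(x^*)d_l=O(|d_l|^2)$, and $B_j(x^*)d_l=g_j(x_l)+O(|d_l|^2)=O(\Delta_l)$ for $j\in I\setminus\{0\}$. Since $y_l\to y^*$, this term is also $o(\Delta_l)$, which again contradicts (A.2). ◁
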